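\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ia}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\op}[1]{[\![#1]\!]}

\begin{document}

\begin{center}
{\Large \textbf{On Bridging Unknown Gaussian Distributions Without Learning Them}}
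\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The number of unpaired samples needed to move points along the Schr\"odinger bridge between two unknown Gaussian distributions on $\RR^d$ is determined. We ask that $M$ given points be moved so that the resulting pairs are within total variation distance $\delta$ of $M$ independent draws from the exact bridge. Up to universal constants, the necessary and sufficient sample size is $\Lambda\,(d+M+\log(1/\delta))$, where $\Lambda\geq1$ is an affine invariant version of the inverse regularization parameter. No conditioning assumption is made on the covariance matrices. Estimating the bridge to the same accuracy requires at least order $d^2/\delta^2$ samples. Thus, for fixed $\Lambda$ and $N\geq Cd$, one can convert $N$ unpaired samples into $cN$ paired samples with an error $e^{-cN}$, even when the bridge cannot be learned. The sampler runs in polynomial time, and the upper bound extends to bridges between labelled Gaussian mixtures with unknown weights. The proof rests on a general theorem: a matrix observed in white noise can be converted into a holomorphic function of that matrix observed in white noise, at the price of a constant factor on the noise level.
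\end{abstract}

\section{Introduction}

\subsection{Literature review}

A bridge between two probability measures is a rule for moving a sample of the first one to a sample of the second one. When the measures are only known through data, the usual approach is to estimate the bridge and then to sample from the estimate. For Schr\"odinger bridges this approach is analyzed in \cite{pool,stromme}, and minimax estimation rates are studied in \cite{minimax}. Between Gaussian measures the Schr\"odinger bridge is explicit \cite{adm,janati}, and it is the building block of several constructions for mixtures \cite{djz,ganguly,rapak}.

Our starting point is the article of Del Moral, Jasra and Zhao \cite{djz}, which asks how parameter uncertainty affects these constructions. For well conditioned Gaussian marginals estimated from $N$ samples, they bound the squared $2$-Wasserstein error of the plug-in bridge by $Cd^2/N$. For mixtures they find an additional term of order $(d\log N/N)^{1/2}$, which comes from the weights. A quadratic dependence on $d$ is inherent in estimation: learning even one Gaussian marginal within total variation distance $\delta$ takes order $d^2/\delta^2$ samples \cite{dmr}. However, what the user of a bridge needs is the transported points. We show that they can be produced with the correct joint distribution from far fewer samples, and we determine how many.

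Several earlier works produce samples from a distribution which cannot be learned from the available data. Bernoulli factories turn tosses of a $p$-coin into tosses of an $f(p)$-coin \cite{keane,nacu}. Sample amplification \cite{axelrod} turns $N$ Gaussian samples into $N+\Omega(N/d)$ approximate samples of the \emph{same} distribution. The work closest to our method is that of Lou, Bresler and Pananjady \cite{lou}. They invert the heat semigroup to turn a scalar Gaussian observation of $\theta$ into a Gaussian observation of $f(\theta)$, and they apply this entry by entry to matrices and tensors. An entrywise construction does not apply to a Riccati fixed point, each entry of which depends on all the unknown parameters. Our main technical task is to invert the heat semigroup in about $d^2$ variables at once, with only about $d$ samples. The idea of passing from Gaussian samples to a matrix in white noise by successive orthogonalization appears, for sparse spiked models, in the work of Bresler and Harbuzova \cite{bh}.

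\subsection{Description of the models}

Let $\nu_{m,\sigma}$ be the Gaussian distribution on $\RR^d$ with mean $m$ and positive definite covariance matrix $\sigma$. Consider a known reference transition $x\mapsto\nu_{\alpha+\beta x,\tau}$, with $\beta$ invertible, and put $\chi:=\tau^{-1}\beta$. The Schr\"odinger bridge from $\nu_{m,\sigma}$ to $\nu_{n,\varsigma}$ is $\pi^\star(d(x,y))=\nu_{m,\sigma}(dx)\,\BB(x,dy)$, where $\BB(x,\cdot)$ is the distribution of
\begin{equation}\label{bridge}
n+\kappa\,\chi\,(x-m)+\kappa^{1/2}G,\qquad
\kappa:=\varsigma^{1/2}\,F\big(\varsigma^{1/2}\chi\sigma\chi'\varsigma^{1/2}\big)\,\varsigma^{1/2},\qquad
F(x):=\frac{2}{1+\sqrt{1+4x}};
\end{equation}
see \cite{adm} and \cite[Sections 4.1 and 5.1]{djz}. Here $G$ is a standard Gaussian vector and a prime denotes transposition. Our only assumption on the marginals is that, for some given $\Lambda\geq1$,
\begin{equation}\label{class}
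\Vert\varsigma^{1/2}\,\chi\,\sigma^{1/2}\Vert\leq\Lambda,
\end{equation}
in the spectral norm. For the quadratic cost with regularization $t$ we have $\chi=I/t$, and (\ref{class}) holds whenever $\Lambda\geq(\Vert\sigma\Vert\,\Vert\varsigma\Vert)^{1/2}/t$.

A \emph{sampler} is a randomized procedure which does not know $(m,\sigma,n,\varsigma)$. It receives $N$ training samples from $\nu_{m,\sigma}$, $N$ training samples from $\nu_{n,\varsigma}$, and $M$ further points $X_1,\dots,X_M$ drawn from $\nu_{m,\sigma}$, all independent. It returns $Y_1,\dots,Y_M$. Its \emph{error} is
\begin{equation}\label{error}
\big\Vert\,\mathrm{Law}\big((X_i,Y_i)_{1\leq i\leq M}\big)-(\pi^\star)^{\otimes M}\big\Vert_{tv}.
\end{equation}
The distribution in (\ref{error}) includes the randomness of the training samples. A small error means that nobody who is shown the $M$ pairs can tell them from independent draws of the exact bridge, even knowing the true parameters. Let $N^\star(d,M,\Lambda,\delta)$ be the least $N\geq1$ such that, for every $\chi$, some sampler has error at most $\delta$ for all marginals satisfying (\ref{class}).

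\subsection{Statement of some main results}

Our main result, Theorems~\ref{theo-up} and~\ref{theo-low} taken together, states that there are universal constants $0<c<C<\infty$ such that
\begin{equation}\label{main}
c\,\Lambda\Big(d+M+\log\frac1\delta\Big)\ \leq\ N^\star(d,M,\Lambda,\delta)\ \leq\ C\,\Lambda\Big(d+M+\log\frac1\delta\Big)
\end{equation}
for all $d,M\geq1$, $\Lambda\geq1$ and $0<\delta\leq1/100$. The three costs add up. In particular, moving $d$ points with an error $e^{-d}$ takes the same order of samples as moving one point with an error $1/100$.

The gain does not come merely from averaging over the training samples in (\ref{error}). Suppose that only $n$ is unknown, and that it is replaced in (\ref{bridge}) by the sample mean. The average of the $M$ outputs then has covariance $(M^{-1}+N^{-1})\varsigma$ instead of $M^{-1}\varsigma$. The error of this plug-in sampler is therefore at least of order $\min(1,\sqrt d\,M/N)$.

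Corollary~\ref{cor-mix} extends the upper bound to the mixture bridges of \cite{djz}, for labelled samples and with unknown weights, means and covariance matrices.

The key step is Theorem~\ref{theo-hol}. Let $\theta$ be an unknown $p\times p$ matrix of small norm, observed in white noise of variance $1/L$, with $L\geq Cp$. Let $f$ be any holomorphic map on the unit ball, real on real matrices, with a small enough Lipschitz constant in both the spectral and the nuclear norms. Then one can generate $f(\theta)$ plus white noise of variance $1/L$, up to an error $Ce^{-cL}$. To the best of our knowledge, both this theorem and (\ref{main}) are new.

The sampler uses a number of operations polynomial in $N$ and $1/\delta$. The constants and the degree of the polynomial are large, and we do not claim that the method is practical in its present form.

\subsection{Organisation of the article}

Section~\ref{sec:pre} collects notation and classical facts. Section~\ref{sec:hol} contains the transformation theorem. Section~\ref{sec:coord} puts the data and the Riccati map in the form required by that theorem. Section~\ref{sec:main} proves (\ref{main}) and treats mixtures. A regression lemma and the analysis of the running time are deferred to the appendix.

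\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The letters $c,C$ denote positive universal constants which may change from one occurrence to the next; constants with a subscript are fixed. The letters $G,\widetilde G,\Gamma$ denote vectors or matrices with independent standard Gaussian entries. We say that a random variable is \emph{within $\delta$} of another one if their distributions are at total variation distance at most $\delta$. Relative entropy and mutual information are denoted by $\Ha$ and $\Ia$.

For real or complex matrices, $\Vert\cdot\Vert$ is the spectral norm and $\Vert\cdot\Vert_F$ is the Frobenius norm. Balls are always taken in the spectral norm. We use the \emph{bilinear} pairing $\langle a,b\rangle:=\tr(a'b)$. For matrices with at most $p$ columns we have $|\langle a,b\rangle|\leq p\Vert a\Vert\Vert b\Vert$. Given a linear map $A$ between two spaces of complex matrices, we define $A^\dagger$ by $\langle A[a],b\rangle=\langle a,A^\dagger[b]\rangle$, and we put
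$$
\op{A}:=\max\Big(\sup_{\Vert a\Vert\leq1}\Vert A[a]\Vert,\ \sup_{\Vert b\Vert\leq1}\Vert A^\dagger[b]\Vert\Big).
$$
The second supremum is the operator norm of $A$ for the nuclear norms. The norm $\op{\cdot}$ is submultiplicative. It equals $1$ for transposition, and it is at most $\Vert P\Vert\Vert Q\Vert$ for the map $a\mapsto PaQ$. This covers the extraction and the insertion of a block.

\subsection{Preliminary estimates}

If $G$ has at most $p$ rows and columns, then for $t\geq0$ and $k\geq1$,
\begin{equation}\label{gauss}
\Prob\big(\Vert G\Vert>2\sqrt p+t\big)\leq e^{-t^2/2}
\quad\mbox{and}\quad
\EE\big[\Vert G\Vert^k\big]^{1/k}\leq2\sqrt p+C\sqrt k;
\end{equation}
see \cite[Section 5.3]{vershynin}. The same bounds hold when a fixed set of entries is replaced by zeros, since this decreases $\EE\Vert G\Vert$ by Jensen's inequality.

Let $\phi$ be a matrix-valued holomorphic map on the open unit ball of a space of complex matrices, with $\Vert\phi\Vert\leq a$. Cauchy's inequality and the polarization inequality \cite[Chapters I and II]{mujica} give symmetric multilinear maps $\phi_j$ such that
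\begin{equation}\label{polar}
\phi(z)=\sum_{j\geq0}\phi_j[z,\dots,z]
\quad\mbox{and}\quad
\Vert\phi_j[z_1,\dots,z_j]\Vert\leq a\,e^j\,\Vert z_1\Vert\cdots\Vert z_j\Vert .
\end{equation}

We shall also use the following result of Nacu and Peres \cite[Theorem 2 and Proposition 21]{nacu}.

\begin{lem}\label{lem-np}
Let $\phi$ be a real analytic function from a closed interval $S\subset(0,1)$ into $(0,1)$. There is an algorithm which, for every unknown $x\in S$, turns independent tosses of an $x$-coin into one toss of a $\phi(x)$-coin. The number of tosses that it uses has exponential tails, uniformly in $x\in S$.
\end{lem}

Finally, let $\mu(dt):=(2\pi)^{-1}\sqrt{(4-t)/t}\,dt$ be the Marchenko--Pastur distribution on $[0,4]$. Its Stieltjes transform gives $F(x)=\int(1+tx)^{-1}\mu(dt)$ for $x\geq0$, so that
\begin{equation}\label{MP}
\kappa=\int\big(\varsigma^{-1}+t\,\chi\sigma\chi'\big)^{-1}\mu(dt).
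\end{equation}
The same distribution appears in formulae for the entropic transport cost in \cite{mmse}. By (\ref{MP}), the bridge is affine equivariant. Namely, the changes of variables $x\mapsto P^{-1}(x-x_0)$ and $y\mapsto Q^{-1}(y-y_0)$ map $\pi^\star$ to the bridge between the image marginals, with $\chi$ replaced by $Q'\chi P$. They preserve the left-hand side of (\ref{class}), whose square is the spectral radius of $\varsigma\chi\sigma\chi'$.

\section{Holomorphic Transformations of Gaussian Matrices}\label{sec:hol}

\subsection{A transformation theorem}

In this section all matrices have at most $p$ rows and $p$ columns, and we fix $\varepsilon:=10^{-3}$ and $r:=1/50$. We consider maps $f$ between two spaces of rectangular matrices which satisfy the following condition.

\begin{itemize}
\item[({\bf H})] The map $f$ is holomorphic on the open complex unit ball, it maps real matrices to real matrices, and its differential satisfies $\op{Df(z)}\leq\varepsilon$ on that ball.
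\end{itemize}

\begin{theo}\label{theo-hol}
There are universal constants $c,C$ with the following property. Assume (H) and $L\geq Cp$. Then there is a Markov transition, depending only on $(f,L)$, which for every real $\theta$ with $\Vert\theta\Vert\leq\varepsilon$ maps $\theta+L^{-1/2}G$ to a random matrix within $Ce^{-cL}$ of $f(\theta)+L^{-1/2}\widetilde G$.
\end{theo}

The bound on $Df^\dagger$ cannot be dropped. For large $p$, the map $f(z)=\varepsilon z_{11}I$ would make two nearly indistinguishable values of $\theta_{11}$ easy to distinguish.

The idea of the proof is as follows. The desired transition density should be an unbiased estimate of the density of $f(\theta)+L^{-1/2}\widetilde G$. Formally, it is obtained by running the heat equation backward in $\theta$, but this operation preserves neither convergence nor positivity. We therefore expand the \emph{logarithm} of the formal solution, and we show that its first $cL$ terms decay geometrically. The exponential of the truncated series is positive. It nearly solves two heat equations, one of which gives unbiasedness, while the other one gives the normalization.

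Subtracting a constant, we assume from now on that $f(0)=0$, so that $\Vert f\Vert\leq\varepsilon$ on the unit ball.

\subsection{Backward heat flows in logarithmic coordinates}

Let $B$ and $\widetilde B$ be independent real matrix Brownian motions in the domain and in the range of $f$ respectively, whose entries have variance $t/L$ at time $t$. We put
$$
\varphi(w;s,y):=\langle y,f(w)\rangle-\frac s2\,\langle f(w),f(w)\rangle .
$$
By the Cameron--Martin formula, the path $(sf(\theta)+\widetilde B_s)_{s\leq1}$ has density $(y_s)_{s\leq1}\mapsto e^{L\varphi(\theta;1,y_1)}$ with respect to the distribution of $\widetilde B$. We define a \emph{formal} power series in a variable $\zeta$ by
\begin{equation}\label{def-U}
U(t,w;s,y)=\sum_{k\geq1}\zeta^k\,U_k(t,w;s,y):=\frac1L\log\EE\Big[\exp\Big(L\,\varphi\big(\zeta(w+iB_t);s,y\big)\Big)\Big].
\end{equation}
Here $\varphi$ is expanded in its Taylor series at $w=0$, and the expectation is taken coefficient by coefficient. Since $f(0)=0$, the constant coefficient of the expectation is $1$. Each $U_k$ is a polynomial in $(t,w,s,y)$, with real coefficients because $B$ is symmetric.

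The series $e^{LU}$ is annihilated by $\partial_t+\frac1{2L}\Delta_w$, because the noise in (\ref{def-U}) is imaginary. It is also annihilated by $\partial_s+\frac1{2L}\Delta_y$, because this operator annihilates $e^{L\varphi}$. Hence, as formal series,
\begin{equation}\label{HJ}
\partial_tU+\frac{\Delta_wU}{2L}+\frac12\langle\nabla_wU,\nabla_wU\rangle=0
\quad\mbox{and}\quad
\partial_sU+\frac{\Delta_yU}{2L}+\frac12\langle\nabla_yU,\nabla_yU\rangle=0,
\end{equation}
with the boundary values
\begin{equation}\label{bdry}
U(0,w;s,y)=\varphi(\zeta w;s,y)\quad\mbox{and}\quad U(t,w;0,0)=0 .
\end{equation}
The control of a cumulant expansion through a Hamilton--Jacobi equation and a scalar majorant goes back to Brydges and Kennedy \cite{bk}. In the next lemma we do this in the spectral norm, along complex stochastic characteristics. The dimension then enters only through $\Vert B_t\Vert$, which is of order $\sqrt{p/L}$.

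\begin{lem}\label{lem-key}
There is a universal $c_0>0$ such that the following holds whenever $1\leq K\leq c_0L$ and $p\leq c_0L$. For $t\in[0,1]$, $\Vert w\Vert\leq r$, and complex $s,y$ with $|s|\leq2$ and $\Vert y\Vert\leq1$, we have
$$
\sum_{k\leq K}2^k\,\Vert\nabla_wU_k(t,w;s,y)\Vert\leq8\varepsilon
\quad\mbox{and}\quad
\sum_{k\leq K}2^k\,\Vert\nabla_yU_k(t,w;s,y)\Vert\leq8\varepsilon .
$$
\end{lem}

\begin{proof}
Fix $(t,w,s,y)$ and omit $(s,y)$ from the notation. We have $\nabla_y\varphi=f$ and
$$
g(z):=\nabla_w\varphi(z)=Df(z)^\dagger[y-sf(z)].
$$
By (H), both $f$ and $g$ are bounded by $2\varepsilon$ on the unit ball. They therefore satisfy (\ref{polar}) with $a=2\varepsilon$.

\emph{Characteristics.} Define a formal series of processes on $[0,t]$ by
$$
\Xi_a=w+iB_a-\int_0^a\nabla_wU(t-b,\Xi_b)\,db .
$$
Since $U$ has no constant coefficient, this equation determines the coefficients of $\Xi$ recursively, and their suprema over $[0,t]$ have moments of all orders. Let $H$ be an entry of $\nabla_wU$ or of $\nabla_yU$. Differentiating the first equation in (\ref{HJ}) gives
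$$
\partial_tH+\frac1{2L}\Delta_wH+\langle\nabla_wU,\nabla_wH\rangle=0 .
$$
By It\^o's formula for polynomials, the drift of $a\mapsto H(t-a,\Xi_a)$ is the negative of this expression. Every coefficient of this process is thus a martingale for the filtration $(\mathcal F_a)$ of $B$. Write $Z:=\zeta\,\Xi_t=\sum_{k\geq1}\zeta^kZ_k$. Using (\ref{bdry}) we obtain
\begin{equation}\label{rep}
\nabla_wU(t-a,\Xi_a)=\zeta\,\EE[g(Z)\,|\,\mathcal F_a]
\quad\mbox{and}\quad
\nabla_yU(t,w)=\EE[f(Z)].
\end{equation}
Consequently $Z_1=w+iB_t$ and, for $k\geq2$,
\begin{equation}\label{rec}
Z_k=-\int_0^t\EE\Big[\sum_{j\geq0}\ \sum_{k_1+\dots+k_j=k-2}g_j[Z_{k_1},\dots,Z_{k_j}]\ \Big|\ \mathcal F_a\Big]\,da .
\end{equation}
The indices $k_l$ are positive, and the term $j=0$ is present only when $k=2$.

\emph{Majorants.} For $k\leq K$, let $z_k$ be the norm of the random variable $\Vert Z_k\Vert$ in $L^{2K/k}$. By (\ref{gauss}) we have $z_1\leq2r$ if $c_0$ is small enough. By H\"older's inequality, a product $\prod_l\Vert Z_{k_l}\Vert$ with $\sum_lk_l\leq k$ has norm at most $\prod_lz_{k_l}$ in $L^{2K/k}$. Conditional expectations are contractions of this space. Hence (\ref{rec}) yields
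\begin{equation}\label{major}
z_k\leq2\varepsilon\sum_{j\geq0}e^j\sum_{k_1+\dots+k_j=k-2}z_{k_1}\cdots z_{k_j},\qquad 2\leq k\leq K .
\end{equation}
The sums $S_k:=\sum_{l\leq k}2^lz_l$ therefore satisfy $S_k\leq4r+8\varepsilon\sum_{j\geq0}(eS_{k-1})^j$. Since $4r+16\varepsilon<1/6$ and $e/6<1/2$, induction gives $S_K\leq1/6$. We now apply the same H\"older bound to (\ref{rep}), with $a=0$. The two sums in the statement are at most $2\cdot2\varepsilon\sum_j(eS_K)^j\leq8\varepsilon$.
\end{proof}

For $K$ and $p$ as in the lemma, we define the real polynomial $\Ub:=\sum_{k\leq K}U_k$ and the number $\eta:=Lp\,2^{-K}$. Consider real arguments with $s,t\in[0,1]$ and $\Vert w\Vert,\Vert y\Vert\leq r$. Both gradients of $\Ub$ have norm at most $8\varepsilon$ there. Summing the first $K$ coefficients of (\ref{HJ}), we get
\begin{equation}\label{res}
L\,\Big|\partial_t\Ub+\frac{\Delta_w\Ub}{2L}+\frac12\Vert\nabla_w\Ub\Vert_F^2\Big|
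=\frac L2\,\Big|\sum_{j,k\leq K,\ j+k>K}\langle\nabla_wU_j,\nabla_wU_k\rangle\Big|\leq\eta ,
\end{equation}
and the same estimate holds in the variables $(s,y)$. Moreover $|\varphi(\cdot\,;s,y)|\leq p$ on the complex unit ball. Thus (\ref{bdry}) and Cauchy's inequality give
\begin{equation}\label{init}
L\,\big|\Ub(0,w;s,y)-\varphi(w;s,y)\big|\leq Lp\sum_{k>K}r^k\leq\eta .
\end{equation}

\subsection{Construction of the transition}

Let $\Pi$ be the nearest point projection, for the Frobenius norm, on the closed ball of radius $r$. Given the observation $W$, the transition returns $0$ if $\Vert W\Vert>r$. Otherwise it returns $Y_1$, where
\begin{equation}\label{sde}
dY_s=\nabla_y\Ub(1,W;s,\Pi Y_s)\,ds+d\widetilde B_s,\qquad Y_0=0 .
\end{equation}
This is a diffusion of F\"ollmer type \cite{follmer}, and its drift is bounded and Lipschitz. Let $\Aa$ be the set of paths on $[0,1]$ which stay in the ball of radius $r$. Let $\eta'$ be the larger of the probabilities that $\sup_{t\leq1}\Vert B_t\Vert>r/2$ and that $\sup_{t\leq1}\Vert\widetilde B_t\Vert>r/2$. By L\'evy's maximal inequality and (\ref{gauss}), we have $\eta'\leq2e^{-cL}$ when $L\geq Cp$. The next lemma applies in either of the two matrix spaces.

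\begin{lem}\label{lem-girs}
Let $V(t,x)$ be a real polynomial such that, for $t\in[0,1]$ and $\Vert x\Vert\leq r$,
$$
\Vert\nabla V\Vert\leq8\varepsilon
\quad\mbox{and}\quad
L\,\Big|\partial_tV+\frac{\Delta V}{2L}+\frac12\Vert\nabla V\Vert_F^2\Big|\leq\eta .
$$
Let $\Vert x_0\Vert\leq\varepsilon$, let $P$ be the distribution of $x_0+B$, and let $Q$ be that of the solution of $dX_t=\nabla V(t,\Pi X_t)\,dt+dB_t$ started at $x_0$. Then $Q(\Aa)\geq1-\eta'$, and on $\Aa$ we have
$$
\Big|\log\frac{dQ}{dP}-L\,\big(V(1,X_1)-V(0,x_0)\big)\Big|\leq\eta .
$$
\end{lem}

\begin{proof}
The solution satisfies $\Vert X_t\Vert\leq9\varepsilon+\Vert B_t\Vert$, and $9\varepsilon<r/2$. This proves the first claim. On $\Aa$, Girsanov's theorem gives
$$
\log\frac{dQ}{dP}=L\int_0^1\langle\nabla V(t,X_t),dX_t\rangle-\frac L2\int_0^1\Vert\nabla V(t,X_t)\Vert_F^2\,dt .
$$
The second claim follows from It\^o's formula for $V(t,X_t)$.
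\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo-hol}]
We apply Lemma~\ref{lem-girs} twice; its hypotheses follow from Lemma~\ref{lem-key} and (\ref{res}). First fix $W$ with $\Vert W\Vert\leq r$, and take $V(s,y)=\Ub(1,W;s,y)$, which vanishes at $(0,0)$ by (\ref{bdry}). On $\Aa$, the conditional density of the path (\ref{sde}) with respect to the distribution of $\widetilde B$ is at least
$$
\exp\big(L\,\Ub(1,W;1,y_1)-\eta\big).
$$
Next fix $y_1$ with $\Vert y_1\Vert\leq r$, and take $V(t,w)=\Ub(t,w;1,y_1)$ and $x_0=\theta$. Since $W$ is distributed as $\theta+B_1$, the lemma and (\ref{init}) give
$$
\EE\Big[1_{\Vert W\Vert\leq r}\ e^{L\Ub(1,W;1,y_1)}\Big]\geq Q(\Aa)\,e^{L\Ub(0,\theta;1,y_1)-\eta}\geq(1-\eta')\,e^{-2\eta}\,e^{L\varphi(\theta;1,y_1)} .
$$
Thus, on $\Aa$, the unconditional distribution of the path $Y$ dominates $(1-\eta')e^{-3\eta}$ times the distribution of $(sf(\theta)+\widetilde B_s)_{s\leq1}$. The latter gives mass at least $1-\eta'$ to $\Aa$. The total variation distance between the two distributions is therefore at most
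\begin{equation}\label{tv}
1-(1-\eta')^2e^{-3\eta}\leq3Lp\,2^{-K}+4e^{-cL}.
\end{equation}
It remains to choose $K=\lfloor c_0L\rfloor$ and to evaluate the paths at $s=1$.
\end{proof}

\section{Gaussian Bridges in Regression Coordinates}\label{sec:coord}

To apply Theorem~\ref{theo-hol}, we need to observe the unknown parameters in white noise of known variance. We also need a bound of type (H) for the Riccati map, with the right dependence on $\Lambda$.

\subsection{From samples to white noise}

A vector $Z$ with distribution $\nu_{m,\sigma}$ has a unique representation
\begin{equation}\label{chol}
Z=bZ+a+\gamma^{1/2}G,
\end{equation}
with $b$ strictly lower triangular, $a\in\RR^d$, and $\gamma$ diagonal with positive entries $\gamma_j$. Row $j$ of (\ref{chol}) is the regression of the $j$-th coordinate on the previous ones. We encode $(m,\sigma)$ by the $d\times(2d+1)$ matrix
$$
\vartheta(m,\sigma):=[\,b\ \ q\ \ a\,]\quad\mbox{with}\quad q:=\gamma(I+\gamma)^{-1}-I/2 .
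$$
Conversely, with $\mathrm{sym}(A):=(A+A')/2$,
\begin{equation}\label{recon}
m=(I-b)^{-1}a
\quad\mbox{and}\quad
\sigma=\mathrm{sym}\big((I-b)^{-1}(I+2q)(I-2q)^{-1}(I-b')^{-1}\big).
\end{equation}
These formulae make sense for arbitrary complex blocks $b,q,a$ in a ball of small universal radius. They define a holomorphic map which sends $0$ to $(0,I)$. By the product rule, its differential is bounded by $C$ in the norm $\op{\cdot}$.

The next lemma is proved in Section~\ref{app:reg}.

\begin{lem}\label{lem-reg}
Let $D$ be a known $N\times k$ matrix with $D'D\geq(N/10)I$ and $N\geq Ck$. Let $x\in\RR^k$ and $\gamma\in[1/4,2]$ be unknown. From $Dx+\gamma^{1/2}G$ one can generate a vector within $Ce^{-cN}$ of $x+(30/N)^{1/2}\widetilde G$.
\end{lem}

\begin{prop}\label{prop-white}
The following assertions hold.
\begin{enumerate}
\item[(i)] Let $\widehat m$ and $\widehat\sigma=\widehat T\widehat T'$ be the sample mean and the unbiased sample covariance of $N+1$ samples from $\nu_{m,\sigma}$, where $\widehat T$ is the lower triangular Cholesky factor. Let $u\geq1$ and $N\geq C(d+u)$. With probability at least $1-Ce^{-u}$, the image of $\nu_{m,\sigma}$ under $x\mapsto\widehat T^{-1}(x-\widehat m)$ has a parameter satisfying $\Vert\vartheta\Vert\leq C\sqrt{(d+u)/N}$.
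\item[(ii)] Assume $\Vert\vartheta(m,\sigma)\Vert\leq c$ and $N\geq Cd$. From $2N$ samples of $\nu_{m,\sigma}$ one can generate a matrix within $Ce^{-cN}$ of $\vartheta(m,\sigma)+(60/N)^{1/2}G$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $\sigma=TT'$ be the Cholesky factorization and put $A:=T^{-1}\widehat T$. By Bartlett's decomposition \cite[Chapter 7]{anderson}, $\sqrt NA$ is lower triangular, with independent standard Gaussian entries below the diagonal. The square of its $j$-th diagonal entry is chi-squared with $N-j+1$ degrees of freedom. By (\ref{gauss}) and Gaussian concentration, $\Vert A-I\Vert$ and $\Vert T^{-1}(m-\widehat m)\Vert$ are at most $C\sqrt{(d+u)/N}$ with the stated probability. If $\Delta$ is the diagonal part of $A$, the image distribution has the parameters
$$
b=I-\Delta^{-1}A,\qquad\gamma=\Delta^{-2},\qquad a=\Delta^{-1}T^{-1}(m-\widehat m),
$$
and (i) follows.

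(ii) For small $c$, all the $\gamma_j$ lie in $[1/2,2]$, and the second moment matrix of $(1,Z)$ is within $1/4$ of the identity in norm. Hence the Gram matrix of the first $N$ vectors $(1,Z_i)$ is at least $(N/10)I$, outside an event of probability $Ce^{-cN}$ \cite[Section 5.4]{vershynin}. The same is then true of its principal submatrices.

For $j=1,\dots,d$ in turn, apply Lemma~\ref{lem-reg} to row $j$ of (\ref{chol}). The design and all the previous outputs depend only on the first $j-1$ coordinates of the samples and on earlier randomization. Given these, and provided that the design satisfies the lower bound, the $j$-th output is within $Ce^{-cN}$ of a fixed Gaussian distribution. The $d$ outputs are thus jointly within $Cde^{-cN}$ of independent observations of the free entries of $b$ and $a$, with variance $30/N$.

Now use the other $N$ samples. Projecting the $j$-th response on the orthogonal complement of its design gives a vector $e_j$ of $N'=\lceil N/2\rceil$ independent centred Gaussian variables with variance $\gamma_j$. By the same conditioning, the vectors $e_j$ are independent. Draw independent standard Gaussian vectors $\xi_j$. Given $e_j+\xi_j$, the vector $e_j$ is distributed as
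$$
\frac{\gamma_j}{1+\gamma_j}\,(e_j+\xi_j)+\Big(\frac{\gamma_j}{1+\gamma_j}\Big)^{1/2}G .
$$
Moreover $\Vert e_j+\xi_j\Vert^2\geq N'/10$ outside an event of probability $e^{-cN}$. Lemma~\ref{lem-reg} with $k=1$ therefore provides observations of the diagonal entries of $q$, with variance $30/N'\leq60/N$. We add independent noise to bring every variance to $60/N$, and we fill the entries known to be zero with pure noise. The total error is $Cde^{-cN}$, and the factor $d$ is absorbed by decreasing $c$.
\end{proof}

\subsection{Riccati maps in complex domains}

We expand $\kappa$ around $\sigma=\varsigma=I$, for an arbitrary matrix $\chi$ with $\Vert\chi\Vert\leq2\Lambda$. Write $\chi=DO$, with $D=(\chi\chi')^{1/2}$ and $O$ orthogonal, and put $\kappa_0:=F(D^2)$. Since $x\leq1/F(x^2)\leq1+x$ for $x\geq0$, we have
\begin{equation}\label{k0}
\Vert\kappa_0^{-1/2}\Vert^2\leq3\Lambda
\quad\mbox{and}\quad
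\Vert\kappa_0^{1/2}\chi\Vert^2\leq2\Lambda .
\end{equation}
We regard $\Phi:=\kappa_0^{-1/2}\kappa\,\kappa_0^{-1/2}$ as a function of $E=[\,E_1\ \ E_2\,]:=[\,\varsigma^{-1}-I\ \ \ \sigma-I\,]$. The following lemma is a relative and complex counterpart of the Lipschitz estimate for $F$ in \cite[Section 5.1]{djz}.

\begin{lem}\label{lem-ricc}
The map $\Phi$ extends holomorphically to the complex ball $\Vert E\Vert<\Lambda^{-1/2}/20$, and it is real for real $E$. On this ball we have $\Vert\Phi-I\Vert\leq1/5$ and $\op{D\Phi}\leq C$.
\end{lem}

\begin{proof}
Put $S_t:=(I+tD^2)^{-1/2}$ and $A_t:=S_t\kappa_0^{-1/2}$. These symmetric matrices are functions of $D$, and $\int A_t^2\,\mu(dt)=I$. The Cauchy--Schwarz inequality gives, for any bounded family of complex matrices $P_t$,
\begin{equation}\label{cp}
\Big\Vert\int A_tP_tA_t\,\mu(dt)\Big\Vert\leq\sup_t\Vert P_t\Vert .
\end{equation}
By (\ref{MP}) we have
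$$
\Phi(E)=\int A_tR_tA_t\,\mu(dt),\qquad R_t:=(I+H_t[E])^{-1},\qquad H_t[E]:=S_tE_1S_t+t\,S_t\chi E_2\chi'S_t .
$$
The matrices $S_t$ and $\sqrt t\,S_t\chi$ are contractions, so $\op{H_t}\leq2$. The formula thus defines the extension, and $\Vert R_t-I\Vert\leq4\Vert E\Vert\leq1/5$. By (\ref{cp}) we get $\Vert\Phi-I\Vert\leq1/5$, as well as
$$
\Vert D\Phi(E)[\dot E]\Vert=\Big\Vert\int A_tR_t\,H_t[\dot E]\,R_tA_t\,\mu(dt)\Big\Vert\leq8\Vert\dot E\Vert .
$$
It remains to bound the transposed map
$$
D\Phi(E)^\dagger[Z]=-\int H_t^\dagger\big[R_t'A_tZA_tR_t'\big]\,\mu(dt).
$$
At $E=0$, its two blocks are, up to sign,
$$
\int A_t\,(S_tZS_t)\,A_t\,\mu(dt)
\quad\mbox{and}\quad
O'\Big(\int A_t\,(t\,DS_tZS_tD)\,A_t\,\mu(dt)\Big)O .
$$
Each of them has norm at most $\Vert Z\Vert$, by (\ref{cp}). For general $E$ we have
$$
\Vert D\Phi(E)^\dagger[Z]-D\Phi(0)^\dagger[Z]\Vert\leq C\,\Vert E\Vert\,\Vert Z\Vert\int\Vert A_t\Vert^2\mu(dt).
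$$
Since $1+tx^2\geq(tx^2)^{1/4}$,
$$
\Vert A_t\Vert^2\leq\max_{0\leq x\leq2\Lambda}\frac{1+x}{1+tx^2}\leq1+(2\Lambda)^{1/2}\,t^{-1/4}.
$$
The function $t^{-1/4}$ is $\mu$-integrable. The last integral is therefore at most $C\Lambda^{1/2}$, and this factor is compensated by $\Vert E\Vert\leq\Lambda^{-1/2}$.
\end{proof}

\section{Finite-Sample Complexity}\label{sec:main}

Throughout this section, $0<\delta\leq1/100$ and $R:=d+M+\log(1/\delta)$.

\subsection{The upper bound}

\begin{theo}\label{theo-up}
There is a universal constant $C$ such that, for every $\chi$ and every $N\geq C\Lambda R$, some sampler has error at most $\delta$ for all marginals satisfying (\ref{class}).
\end{theo}

\begin{proof}
Let $N_0:=\lceil C_0\Lambda R\rceil$, where the universal constant $C_0$ is chosen last. We use $3N_0+1$ training samples on each side.

\emph{Normalization.} With $N_0+1$ samples on each side, make the two changes of variables of Proposition~\ref{prop-white}(i). By affine equivariance we may work in the new coordinates, and we keep the notation $(m,\sigma,n,\varsigma,\chi)$. The new matrix $\chi$ is known. Put
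$$
\vartheta_\star:=[\,\vartheta(m,\sigma)\ \ \vartheta(n,\varsigma)\,].
$$
With probability at least $1-\delta/4$ we have $\Vert\vartheta_\star\Vert\leq C(C_0\Lambda)^{-1/2}$. We condition on these first samples and assume that this bound holds. For large $C_0$, the matrices $\sigma$ and $\varsigma$ are then within $1/2$ of the identity, and (\ref{class}) gives $\Vert\chi\Vert\leq2\Lambda$.

Let $X$ be the $d\times M$ matrix with columns $X_i$, and draw an independent $d\times M$ Gaussian matrix $\Gamma$. By (\ref{gauss}), $\Vert X\Vert$ and $\Vert\Gamma\Vert$ are at most $C\sqrt R$ with probability at least $1-\delta/4$. The sampler returns $0$ if one of the bounds on $\chi$, $X$ and $\Gamma$ fails.

\emph{The map to be simulated.} Let $\vartheta$ be a small complex $d\times(4d+2)$ matrix. Applying (\ref{recon}) to its two halves defines $m_\vartheta,\sigma_\vartheta,n_\vartheta,\varsigma_\vartheta$, and hence $E_\vartheta$ and $\Phi_\vartheta:=\Phi(E_\vartheta)$. The map $\vartheta\mapsto E_\vartheta$ vanishes at $0$, and its differential is bounded by $C$ in the norm $\op{\cdot}$. Lemma~\ref{lem-ricc} therefore applies on the ball $\Vert\vartheta\Vert<\rho:=c_1\Lambda^{-1/2}$, for a small universal $c_1$. With $\one\in\RR^M$ the vector of ones, we define on this ball
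\begin{equation}\label{Psi}
\Psi(\vartheta):=\kappa_0^{-1/2}n_\vartheta\one'+\Phi_\vartheta\,\kappa_0^{1/2}\chi\,(X-m_\vartheta\one')+(\Phi_\vartheta-I/2)^{1/2}\,\Gamma .
\end{equation}
The square root is given by the binomial series of $2^{-1/2}(I+2(\Phi_\vartheta-I))^{1/2}$, in which $\Vert2(\Phi_\vartheta-I)\Vert\leq2/5$. The map $\Psi$ is known to the sampler, holomorphic, and real on real matrices. The product rule, (\ref{k0}), Lemma~\ref{lem-ricc} and $\Vert\one\Vert\leq\sqrt R$ give
$$
\op{D\Psi}\leq\ell:=C_1\sqrt{\Lambda R},
$$
with a universal $C_1$ which does not depend on $C_0$.

Consider the ideal output
\begin{equation}\label{ideal}
\kappa_0^{1/2}\big(\Psi(\vartheta_\star)+2^{-1/2}\widetilde G\big).
\end{equation}
Given $X$, and averaging over $\Gamma$ and $\widetilde G$, its columns are independent and Gaussian. Their means are $n+\kappa\chi(X_i-m)$ and their covariance matrix is $\kappa_0^{1/2}\Phi\kappa_0^{1/2}=\kappa$. This is exactly the distribution (\ref{bridge}).

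\emph{Simulation.} Condition also on $X$ and $\Gamma$. By Proposition~\ref{prop-white}(ii), the remaining samples provide, up to an error $Ce^{-cN_0}$, the matrix
$$
\vartheta_\star/\rho+L^{-1/2}G\quad\mbox{with}\quad L:=\rho^2N_0/60\geq c\,C_0R .
$$
The map $f(z):=\varepsilon\,\Psi(\rho z)/(\rho\ell)$ satisfies (H), with $p=\max(4d+2,M)\leq6R$. For large $C_0$ we have $\Vert\vartheta_\star/\rho\Vert\leq\varepsilon$ and $L\geq Cp$. After rescaling, Theorem~\ref{theo-hol} produces a matrix within $Ce^{-cL}$ of
$$
\Psi(\vartheta_\star)+\varepsilon^{-1}\ell\,(60/N_0)^{1/2}\,\widetilde G .
$$
The variance of the noise is known, and it is at most $C/C_0\leq1/2$. We add independent noise to raise it to $1/2$, and we multiply by $\kappa_0^{1/2}$. The result is within $Ce^{-cC_0R}\leq\delta/4$ of (\ref{ideal}). Together with the two exceptional events, the error is at most $3\delta/4$.
\end{proof}

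In the next statement we count arithmetic operations on real numbers, standard matrix factorizations, and draws of uniform or Gaussian variables. The proof is in Section~\ref{app:time}.

\begin{prop}\label{prop-time}
The sampler in Theorem~\ref{theo-up} can be chosen to use at most $(N/\delta)^C$ operations, apart from at most $CN$ runs of one fixed scalar algorithm provided by Lemma~\ref{lem-np}.
\end{prop}

\subsection{The lower bound}

\begin{theo}\label{theo-low}
There is a universal $c>0$ such that $N^\star(d,M,\Lambda,\delta)\geq c\Lambda R$. The bound holds even for the quadratic cost, the known source $\nu_{0,I}$, and centred targets with condition number at most $9$.
\end{theo}

\begin{proof}
Put $\lambda:=\Lambda/4$, $\chi:=\lambda I$, $m=n=0$ and $\sigma=I$. For a symmetric matrix $T$ with $\Vert T-I\Vert\leq1/2$, let $\varsigma_T:=T^2+T/\lambda$. Then (\ref{class}) holds, and $F(\lambda^2\varsigma_T)=(I+\lambda T)^{-1}$. Hence $\kappa=T/\lambda$, and the exact bridge is
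\begin{equation}\label{YT}
Y=TX+\lambda^{-1/2}T^{1/2}G .
\end{equation}
The formula for the relative entropy of Gaussian distributions gives
\begin{equation}\label{KL}
\Ha(\nu_{0,\varsigma_T}\,|\,\nu_{0,\varsigma_I})\leq C\,\Vert T-I\Vert_F^2 .
\end{equation}
Fix a sampler with error at most $\delta$ on this family. Only its target training sample, which we denote by $\Da$, carries information on $T$.

\emph{The term $M+\log(1/\delta)$.} Let $x,y\in\RR^M$ collect the first coordinates of the $X_i$ and of the $Y_i$. Put $h:=c_2(M+\log(1/\delta))$ and $\Omega:=\{\Vert x\Vert^2\geq h\}$. For a small universal $c_2$ we have $\Prob(\Omega)\geq10\delta$. Indeed, if $M\geq\log(1/\delta)$, the Paley--Zygmund inequality gives $\Prob(\Omega)\geq1/10$. Otherwise, the Gaussian tail of one coordinate gives $\Prob(\Omega)\geq\sqrt\delta$.

We claim that $N\geq c\lambda h$. Since $N\geq1$, we may assume that $\omega:=10(\lambda h)^{-1/2}\leq1/2$. Compare $T=I$ with $T=I+\omega e_1e_1'$, where $e_1$ is the first basis vector. Under (\ref{YT}) and given $x$, the statistic $\langle x,y\rangle/\Vert x\Vert^2$ has mean $T_{11}$, and on $\Omega$ its variance is at most $3\omega^2/200$. By Chebyshev's inequality, comparing it with $1+\omega/2$ identifies $T$ with an error probability at most $0.06$, given $\Omega$. For the output of the sampler this conditional error probability is at most $0.06+\delta/\Prob(\Omega)\leq0.16$.

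The inputs conditioned on $\Omega$ can be simulated without knowing $T$. The two distributions of $\Da$ are therefore at total variation distance at least $0.68$. Pinsker's inequality and (\ref{KL}) give $N\omega^2\geq c$, which is the claim.

\emph{The term $d$.} By the previous step we may assume that $d$ exceeds a large universal constant. We only use the first pair, denoted by $(X,Y)$. Let $a:=1/24$, let $\Gamma$ be a $d\times d$ Gaussian matrix, and choose
$$
T:=I+a\,(\lambda d)^{-1/2}\,(\Gamma+\Gamma')\,1_{\Vert\Gamma\Vert\leq3\sqrt d}\ .
$$
Since $\lambda\geq1/4$, we have $\Vert T-I\Vert\leq1/2$. By (\ref{KL}), $\Ia(\Gamma;\Da)\leq CN\,\EE\Vert T-I\Vert_F^2\leq CNd/\lambda$. For any orthonormal basis $(e_i)$ the vectors $\Gamma e_i$ are independent, so $\sum_i\Ia(\Gamma e_i;\Da)\leq\Ia(\Gamma;\Da)$.

The direction $e:=X/\Vert X\Vert$ is uniform and independent of $(\Gamma,\Da)$, and $V:=\Gamma e$ is a standard Gaussian vector independent of $X$. Averaging over the basis and using the data processing inequality, we obtain
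\begin{equation}\label{info}
\Ia\big(V;(X,Y)\big)\leq\Ia(V;\Da\,|\,X)\leq CN/\lambda .
\end{equation}
Consider the event
$$
\Omega':=\big\{\langle Y-X,V\rangle>(a/4)\sqrt d\,\Vert Y-X\Vert\big\}.
$$
If $V$ were independent of $(X,Y)$, its probability would be at most $e^{-a^2d/32}$. On the other hand, under (\ref{YT}) and when $\Vert\Gamma\Vert\leq3\sqrt d$,
$$
\sqrt\lambda\,(Y-X)=a\,d^{-1/2}\Vert X\Vert\,(V+\Gamma'e)+T^{1/2}G .
$$
As $d\to\infty$, the squared norms of $X$, $V$, $\Gamma'e$ and $G$ are $d(1+o(1))$ in probability. The products $\langle V,\Gamma'e\rangle$ and $\langle V,T^{1/2}G\rangle$ have second moments at most $Cd$. With probability tending to one, uniformly in $\lambda$, the displayed vector thus has norm at most $2\sqrt d$, and its product with $V$ exceeds $ad/2$.

For every value of $\Gamma$, the pair produced by the sampler is within $\delta$ of (\ref{YT}). Hence $\Omega'$ has probability at least $1/2$ for the sampler when $d$ is large. Applying the data processing inequality to the indicator of $\Omega'$, we find that
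$$
\Ia\big(V;(X,Y)\big)\geq a^2d/64-\log2 .
$$
Together with (\ref{info}), this gives $N\geq c\lambda d$.
\end{proof}

\begin{rmk}
Consider the quadratic cost with regularization $t\leq1$, covariance matrices with spectra in a fixed interval, $M\leq d$ and a fixed $\delta$. The two theorems show that the smallest regularization which can be reproduced from $N$ samples is of order $t=d/N$. The noise of the bridge then has mean square $\tr(\kappa)$ of order $d^2/N$, which is the rate obtained in \cite{djz} for estimating the Monge map.
\end{rmk}

\subsection{Gaussian mixtures}

Let $\imath$ and $\jmath$ be probability distributions on two sets of at most $k$ labels, with all weights at least $w_0>0$. Following \cite{djz}, consider
$$
\PP(d(u,x)):=\imath(du)\,\nu_{m_u,\sigma_u}(dx),\qquad
\QQ(d(v,y)):=\jmath(dv)\,\nu_{n_v,\varsigma_v}(dy),
$$
and the transition $\MM((u,x),d(v,y)):=J(u,dv)\,\BB_{u,v}(x,dy)$. Here $\BB_{u,v}$ is the bridge (\ref{bridge}) between the components $u$ and $v$. The label transition is either $J(u,\cdot)=\jmath$, with $\jmath$ unknown, or a known transition such that $\imath J=\jmath$. We write $\PP\times\MM$ for the joint distribution of a labelled state and of its image.

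\begin{cor}\label{cor-mix}
Assume that every pair of components satisfies (\ref{class}), and that
$$
N\geq C\Lambda\Big(M+\frac k{w_0}\Big(d+\log\frac k\delta\Big)\Big).
$$
Given $N$ samples from each of $\PP$ and $\QQ$, one can move $M$ further independent samples of $\PP$ so that the resulting pairs are within $\delta$ of $(\PP\times\MM)^{\otimes M}$.
\end{cor}

\begin{proof}
If $J$ is known, draw the destination labels from $J$. Otherwise use the labels of $M$ target samples, and discard these samples. In both cases the $M$ pairs of labels have exactly the required distribution. Let $M_{u,v}$ be the number of pairs equal to $(u,v)$, and put $h:=d+\log(k/\delta)$.

Condition on all the labels. For each $(u,v)$ with $M_{u,v}\geq1$, apply Theorem~\ref{theo-up} with accuracy $\delta/(2k^2)$, on disjoint sets of training samples. This uses at most $C\Lambda(\sum_vM_{u,v}+kh)$ source samples with label $u$, and similarly on the target side. By Chernoff's inequality, outside an event of probability $\delta/2$, every label $u$ satisfies $\sum_vM_{u,v}\leq2M\imath(u)+Ch$ and has at least $N\imath(u)/4$ training samples, and the analogous bounds hold for every $v$. The assumption on $N$ then ensures that enough samples are available. The blocks are conditionally independent, and their errors add up to at most $\delta/2$.
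\end{proof}

\begin{rmk}
Suppose that the labels are not observed, but are assigned by classifiers trained on separate data, with misclassification probability at most $\alpha_0$. By coupling, the error increases by at most $(2N+M)\alpha_0$. This is useful for well separated components only. We make no claim for unlabelled mixtures whose components overlap substantially.
\end{rmk}

\appendix

\section{Proofs of Technical Results}

\subsection{Proof of Lemma~\ref{lem-reg}}\label{app:reg}

The least squares estimate $\widehat x$ is Gaussian with mean $x$ and covariance $\gamma(D'D)^{-1}$. The coordinates of the residual, in an orthonormal basis of the orthogonal complement of the range of $D$, are $N-k$ independent variables with distribution $\nu_{0,\gamma}$. They are independent of $\widehat x$. Let $e$ consist of $k$ of them. Then
$$
\widehat x+\big((10/N)I-(D'D)^{-1}\big)^{1/2}e
$$
is Gaussian with mean $x$ and covariance $(10\gamma/N)I$. It suffices to generate $k$ independent variables with distribution $\nu_{0,3-\gamma}$ from the other residuals, and to add them after multiplication by $(10/N)^{1/2}$.

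Suppose first that the supply of residuals is unlimited. The sum of the squares of two residuals exceeds the sum of the squares of two independent standard Gaussian variables with probability $\gamma/(1+\gamma)\in[1/5,2/3]$. The number $1/(2(3-\gamma))\in[2/11,1/2]$ is an analytic function of this probability. Lemma~\ref{lem-np} therefore provides coins with success probability $1/(2(3-\gamma))$.

Toss these coins until the first success, and sum as many independent exponential variables of mean one. The sum is exponential with mean $2(3-\gamma)$. Its square root, multiplied by a uniform point of the unit circle, gives two independent variables with distribution $\nu_{0,3-\gamma}$.

Fix a small $c_3>0$. If $N\geq Ck$, Chernoff's inequality shows that $\lceil c_3N\rceil$ of these coins contain $k$ successes, except with probability $Ce^{-cN}$. By the uniform exponential tails in Lemma~\ref{lem-np}, producing these coins uses at most $N/2$ residuals, again except with probability $Ce^{-cN}$. We stop the procedure with an arbitrary output if it runs out of residuals. This changes its distribution by at most $Ce^{-cN}$.
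\hfill$\square$

\subsection{Proof of Proposition~\ref{prop-time}}\label{app:time}

Only the simulation of (\ref{sde}) needs an argument, and the proof of Theorem~\ref{theo-up} leaves an error $\delta/4$ at our disposal. Choose $K:=\lceil\log_2(24Lp/\delta)\rceil$. This is at most $c_0L$ for large $C_0$, and the first term in (\ref{tv}) is at most $\delta/8$. Note that $C^K$ is polynomial in $N/\delta$.

\emph{An unbiased estimate of the drift.} We use a branching representation, in the spirit of \cite{branch}. Take $t=1$ and $w=W$. Given a Brownian path $B$, put $\widehat Z_1:=W+iB_1$. For $k\geq2$, draw $a$ uniformly in $[0,1]$, and let $B^*$ be the path obtained by resampling the increments of $B$ after time $a$. Then put
$$
\widehat Z_k:=-\sum_{j\geq0}\ \sum_{k_1+\dots+k_j=k-2}g_j[\widehat Z_{k_1},\dots,\widehat Z_{k_j}],
$$
where all the arguments are generated recursively from $B^*$, independently given $B^*$. The paths are needed at finitely many times only, and they are generated by Brownian interpolation.

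By multilinearity and (\ref{rec}), $\EE[\widehat Z_k\,|\,B]=Z_k$. Since $B^*$ is a Brownian motion, the norms of the $\widehat Z_k$ also satisfy (\ref{major}). Insert conditionally independent copies of these variables in the first $K$ coefficients of $f(Z)$, sum, and take the real part. By (\ref{rep}), this gives an unbiased estimate of $\nabla_y\Ub(1,W;s,y)$, whose spectral norm has second moment at most $1$.

A part equal to $l$ occurs at most $4^{k-l}$ times among all the compositions of $k-2$. The number $n_k$ of recursive calls needed for $\widehat Z_k$ thus satisfies $n_k\leq2^k+\sum_{l<k}4^{k-l}n_l$, so that $n_k\leq10^k$. One estimate of the drift therefore takes $C^K$ evaluations of the maps $f_j$ and $g_j$, with $j\leq K$.

\emph{Discretization.} Lemma~\ref{lem-key} holds for complex $(s,y)$. By Cauchy's inequality, the drift in (\ref{sde}) varies in spectral norm by at most $C(|s-\overline s|+\Vert y-\overline y\Vert_F)$ between $(s,y)$ and $(\overline s,\overline y)$. Run the Euler scheme with $J_0$ steps, using at each step the average of $J_0$ independent estimates of the drift. Along the interpolated scheme, the mean squared Frobenius distance between the drift used and the exact drift is at most $Cp^2/J_0$. By Girsanov's theorem, the relative entropy of the scheme with respect to (\ref{sde}) is at most $CLp^2/J_0$. By Pinsker's inequality, $J_0=\lceil CLp^2/\delta^2\rceil$ gives an error at most $\delta/8$.

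\emph{Taylor coefficients.} By the polarization formula, one evaluation of $f_j$ or $g_j$ reduces to computing, along $2^j$ complex lines through the origin, the Taylor coefficients up to order $K$ of $f$ and of its first partial derivatives. For the map (\ref{Psi}), this is done by arithmetic on truncated matrix power series in two variables, of degree $K$ in the first one and degree one in the second one. Products, inverses and the binomial series take polynomial time.

The matrix $\kappa$ in (\ref{bridge}) satisfies the Riccati equation $\kappa\chi\sigma\chi'\kappa+\kappa=\varsigma$, and this identity extends to complex $\vartheta$ by analytic continuation. Each coefficient $H$ of $\kappa$ therefore solves a linear equation
$$
H+HD^2\kappa_0+\kappa_0D^2H=\mbox{terms already computed}.
$$
This equation has a unique solution, because $\kappa_0D^2$ is symmetric and positive semi-definite. The total number of operations is polynomial in $N/\delta$.
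\hfill$\square$

\end{document}
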